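# Gaussian Process Optimization with Few Inducing Points: Necessary and Sufficient on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Gaussian process (GP) bandit algorithms such as BKB keep a dictionary of inducing points whose size follows the effective dimension $d_{\rm eff}$ of the arms they explore. This quantity depends on the algorithm as much as on the problem. We show that, for every kernel and reward function, the number of inducing points that the problem itself requires is a Kolmogorov width weighted by the gaps of the arms. We call it the *certificate dimension* $N$. No learner with sublinear regret can keep an accurate dictionary of fewer than $N-1$ points.

Conversely, a new algorithm, CKB (*certified kernel bandit*), reaches average regret $\varepsilon$ while evaluating $O(N\log(1/\varepsilon))$ distinct arms. Here $N$ is measured at a larger radius, which can be arbitrarily close to the norm bound. Examples show that the change of radius and most of the logarithm are unavoidable. For normalized kernels, CKB matches BKB's dictionary bound on every instance, and on some instances it needs $O(1)$ points where BKB needs $\Omega(T)$. For a smooth kernel and a reward with a quadratic peak, a pruned variant has $\widetilde O(\sqrt T)$ regret with a number of inducing points that does not grow with $T$.

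**Keywords:** *sparse Gaussian process optimization; kernelized bandits; inducing points; lower bounds; instance optimality; Kolmogorov width*

## 1 Introduction

Many sequential decision problems amount to finding the best of $A$ arms from noisy evaluations of an unknown reward $f$. GP-UCB (Srinivas et al., 2010) does this with provable regret bounds, but its posterior involves the whole history and becomes expensive as the horizon $T$ grows. BKB (Calandriello et al., 2019) replaces the history by a dictionary of $\widetilde O(d_{\rm eff})$ inducing points and has regret $\widetilde O(d_{\rm eff}\sqrt T)$.

Its authors suggest that the dictionary is therefore small when the problem is easy. However, $d_{\rm eff}$ is measured along BKB's own trajectory, so it is also large when BKB explores more than it has to. In this paper we ask how many inducing points a given problem requires. Four lines of work come close to this question.

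**Scalable GP optimization:** Batching (Calandriello et al., 2020) and repeated evaluations (Calandriello et al., 2022) reduce BKB's runtime. Vakili et al. (2022) combine sparse posteriors with regret $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximal information gain. These works bound the number of points through $\gamma_T$, which ignores $f$, or through the algorithm's own $d_{\rm eff}$.

**Lower bounds for sparse GPs:** Burt et al. (2020) and Nieman et al. (2023) bound from below the number of inducing variables in regression. There the data are given. An optimizer chooses its data, and may choose data that are easy to compress.

**Lower bounds on the regret:** The rate $\sqrt{T\gamma_T}$ is minimax optimal up to logarithms (Scarlett et al., 2017; Ma and Scarlett, 2026). Wide confidence intervals make GP-UCB miss it (Wang and Zhang, 2023; Xu, 2026). These are worst-case results about regret.

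**Instance-dependent analysis:** Bachoc et al. (2021) characterize certified Lipschitz optimization by packings of near-optimal sets, and Shekhar and Javidi (2022) use such packings to bound the regret for Matérn kernels. Camilleri et al. (2021) obtain instance-dependent bounds from experimental design. Iwazaki (2025) exploits the concentration of GP-UCB near the maximizer in the Bayesian setting. None of them characterizes the size of the model.

### 1.1 Contributions

We identify one quantity that bounds the dictionary size from both sides, for arbitrary kernels. To our knowledge, Theorem 1 is the first lower bound on this size that holds for every learner on every instance. Theorem 3 gives the corresponding algorithm. It also improves BKB's regret bound from $d_{\rm eff}\sqrt T$ to $\sqrt{d_{\rm eff}T}$, with $d_{\rm eff}$ still measured on BKB's trajectory.

For Matérn kernels and rewards of norm at most half the known bound, our two bounds agree up to a factor $\log^2(1/\varepsilon)$, even at constant confidence (Theorem 2). For general kernels they differ in three ways, and we show that none of the differences can be eliminated (Theorem 5).

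The gain can be exponential. For a Matérn kernel of smoothness $\nu$ on $[0,1]^d$ we have $\gamma_T=\Theta(T^{d/(2\nu+d)})$ (Janz et al., 2026). If $\nu>2$ and $f$ has a quadratic peak, CKB evaluates only $O(\log T)$ arms, and its pruned variant holds $O(1)$ of them at a time. Neither needs to know about the peak.

## 2 Background

**Notation.** The arm set $\mathcal A$ is finite, of size $A\ge2$. The kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$, with features in a Hilbert space $\mathcal H$ and $k(x,x)\le1$. For $g\in\mathcal H$ we write $g(x)=\langle g,\phi(x)\rangle$. The notation $\widetilde O$ hides logarithmic factors.

**Online optimization under bandit feedback.** The reward $f$ lies in the ball $\mathcal B=\{g:\|g\|\le F\}$, with $F$ known. At step $t$, a possibly randomized learner picks $x_t\in\mathcal A$ and observes $y_t=f(x_t)+\eta_t$. The $\eta_t$ are independent $\mathcal N(0,\xi^2)$ variables with $\xi>0$. Let
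$$f_\star=\max_{x\in\mathcal A}f(x),\qquad \Delta(x)=f_\star-f(x),\qquad R_T=\sum_{t\le T}\Delta(x_t).$$
We write $\mathbb P_g$ for the law of a run with reward $g$. Under $\mathbb P_g$, the regret refers to $g$.

**Accurate dictionaries and BKB.** For $\lambda>0$, let $\mathbf C_t=\sum_{s\le t}\phi(x_s)\phi(x_s)^\top$ and $\mathbf A_t=\mathbf C_t+\lambda\mathbf I$, and define
$$\sigma_t^2(x)=\phi(x)^\top\mathbf A_t^{-1}\phi(x),\qquad d_{\rm eff}(t)=\operatorname{Tr}(\mathbf C_t\mathbf A_t^{-1}).$$
A *dictionary* is a set $\mathcal S\subseteq\mathcal A$. Let $\mathbf P$ be the projection on the span of $\phi(\mathcal S)$, and let $\widetilde{\mathbf A}_t=\mathbf P\mathbf C_t\mathbf P+\lambda\mathbf I$. The dictionary is *$\alpha$-accurate* at time $t$ if
$$\mathbf A_t/\alpha\preceq\widetilde{\mathbf A}_t\preceq\alpha\mathbf A_t .$$
The set of all evaluated arms is $1$-accurate.

BKB plays the maximizer of $\widetilde\mu_t+\widetilde\beta_t\widetilde\sigma_t$, where
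$$\widetilde\mu_t=\widetilde{\mathbf A}_t^{-1}\mathbf P\sum_{s\le t}y_s\phi(x_s),\qquad \widetilde\sigma_t^2(x)=\phi(x)^\top\widetilde{\mathbf A}_t^{-1}\phi(x).$$
Its dictionary consists of evaluated arms. With probability $1-\delta$, for all $t\le T$, this dictionary is $\alpha$-accurate and has $O(d_{\rm eff}(t)\log(T/\delta))$ points (Calandriello et al., 2019, Theorem 1 and its corollary). On that event, BKB's radius satisfies $\widetilde\beta_t\ge2\xi\sqrt{d_{\rm eff}(t)\log t}$.

## 3 The Certificate Dimension

An arm with a large gap needs only a coarse representation. We therefore measure the approximation error of each arm against its own gap.

**Definition 1.** *For a radius $b\ge0$ and an accuracy $\varepsilon\ge0$, the certificate dimension $N_f(b,\varepsilon)$ is the smallest dimension of a subspace $V\subseteq\mathcal H$ such that*
$$b\cdot\operatorname{dist}(\phi(x),V)\le\Delta(x)+\varepsilon\qquad\text{for all }x\in\mathcal A.$$

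Without the term $\Delta(x)$, this is the inverse of the Kolmogorov width of $\phi(\mathcal A)$. The name comes from the following fooling-function argument, of a kind that is classical in optimization lower bounds (e.g., Bull, 2011).

**Lemma 1.** *Let $b=\sqrt{F^2-\|f\|^2}$ and $|\mathcal S|\le N_f(b,\varepsilon)-2$. Then some $u$ with $\|u\|=b$ vanishes on $\mathcal S$ and satisfies $f+u\in\mathcal B$ and $\max_{\mathcal A}(f+u)>f_\star+\varepsilon$.*

*Proof.* The span $V$ of $f$ and $\phi(\mathcal S)$ has dimension less than $N_f(b,\varepsilon)$. So some arm $z$ has $b\operatorname{dist}(\phi(z),V)>\Delta(z)+\varepsilon$. Let $u$ be the component of $\phi(z)$ orthogonal to $V$, rescaled to norm $b$. Then $\|f+u\|=F$ and $u(z)=b\operatorname{dist}(\phi(z),V)$. ∎

Our first main result turns this into a bound for learners that may randomize, evaluate any number of arms, and choose the dictionary afterwards. Fix $\alpha\ge1$ and $\lambda>0$, and let
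$$\Lambda=(\alpha-1)\lambda F^2,\qquad \delta'=\sqrt{\delta\, e^{\Lambda/\xi^2}}.$$

**Theorem 1.** *Let $f\in\mathcal B$, $b=\sqrt{F^2-\|f\|^2}$ and $N=N_f(b,\varepsilon)$. Suppose that a learner satisfies*
$$\mathbb P_g\big(R_T>\varepsilon T-\sqrt{\Lambda T}\big)\le\delta\qquad\text{for all }g\in\mathcal B.\tag{1}$$
*Then, with $\mathbb P_f$-probability at least $1-A^N\delta'$, every dictionary that is $\alpha$-accurate at time $T$ has at least $N-1$ points.*

*If instead $\mathbb E_gR_T=o(T)$ for each $g\in\mathcal B$, then with $\mathbb P_f$-probability tending to one every such dictionary has at least $N_f(b,0)-1$ points.*

Like the bound of Lai and Robbins (1985), Theorem 1 concerns learners that fail rarely. For Matérn kernels, a constant failure probability is enough.

**Theorem 2.** *Let $k$ be a Matérn kernel of any smoothness $\nu>0$. Let $\mathcal A\subset[0,1]^d$, $\|f\|\le F/2$ and $0<\varepsilon\le F$. Under (1), with $\mathbb P_f$-probability at least $1-2\delta'$, every dictionary that is $\alpha$-accurate at time $T$ has at least*
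$$c\,\frac{N_f(2F,\varepsilon/80)}{\log(2F/\varepsilon)}-1$$
*points, where $c>0$ depends only on the kernel and $d$.*

## 4 Certified Kernel Bandits

The subspace in Definition 1 depends on the unknown gaps, and it need not be spanned by arms. We now show that a learner can nevertheless compete with it.

### 4.1 The algorithm

CKB keeps a list of entries $(s_i,\tau_i)$, each made of an arm and a positive tolerance. An arm may appear more than once. Given a slack $\zeta$, entry $i$ is treated as an observation with noise variance $\lambda_i=(\zeta\tau_i/F)^2$. With $\mathbf K=[k(s_i,s_l)]_{i,l}$ and $\mathbf k(x)=[k(s_i,x)]_i$, the GP weights and variance are
$$\mathbf c(x)=(\mathbf K+\operatorname{diag}(\lambda_i))^{-1}\mathbf k(x),\qquad v^2(x)=k(x,x)-\mathbf k(x)^\top\mathbf c(x).$$

> **Algorithm 1: CKB**
>
> **Data:** $\varepsilon\in(0,F]$, $\zeta\in(0,1/10]$, $\delta\in(0,1)$.
>
> Let $q=\sqrt{1+\zeta^2}$ and $\iota_j=\log(4Aj^2/\delta)$. Start with an empty list, and with $\tau(x)=F$ and $U(x)=\infty$ for all arms. For rounds $j=1,2,\dots$:
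>
> 1. While some arm has $Fv(x)>\tau(x)$, append $(x,\tau(x))$ to the list.
> 2. For each entry in order, evaluate $s_i$ another $\lceil2\xi^2\iota_j/(\zeta^4\tau_i^2)\rceil$ times, and let $\bar y_i$ be the mean of these evaluations. Set $\hat f_j(x)=\sum_ic_i(x)\bar y_i$.
> 3. Set $U(x)\leftarrow\min\{U(x),\hat f_j(x)+(1+\zeta)\tau(x)\}$ for all arms. Call $x$ a *contender* if $U(x)\ge\max U-\zeta\tau(x)$.
> 4. If a contender has $\tau(x)\le\varepsilon/3$, play it forever. Otherwise divide the tolerance of every contender by $q$.

Step 1 is the novelty test of Csató and Opper (2002) with a threshold that depends on the arm. Repeated evaluations follow Calandriello et al. (2022), and the use of fresh data in each round follows Li and Scarlett (2022). The new element is that only contenders are refined, and only slowly.

### 4.2 Complexity and regret analysis

For $r\in[\varepsilon,F]$, let
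$$m(r)=\frac8\zeta\,N_f\Big((1+10\zeta)F,\frac{\zeta r}4\Big)\log\frac{8F}{\zeta r}+\frac2{\zeta^2}.$$

**Theorem 3.** *For every $f\in\mathcal B$, with probability at least $1-\delta$, CKB commits to an arm with gap at most $\varepsilon$ after $J=O(\zeta^{-3}\log^2(3F/\varepsilon))$ rounds, and its list never has more than $m(\varepsilon)$ entries. Moreover, for all $T$ and all $r\in[\varepsilon,F]$, it evaluates at most $m(r)+1+Tr^2/\xi^2$ distinct arms in $T$ steps, and*
$$R_T\le rT+J\,m(r)\Big(3F+\frac{24\xi^2\iota_J}{\zeta^4r}\Big).$$

**Comparison with the lower bound.** When run with accuracy $\varepsilon/2$, CKB satisfies (1) for all large $T$. Its list is a $1$-accurate dictionary, and the size bound $m(\varepsilon/2)$ does not depend on $T$, $\delta$ or $\xi$. In the setting of Theorem 2, taking $\zeta=1/10$ makes this size optimal up to a factor $O(\log^2(2F/\varepsilon))$.

**Computational complexity.** For constant $\zeta$, incremental Cholesky updates give $\widetilde O(T+Am^2)$ time and $\widetilde O(Am)$ space, where $m$ is the length of the list.

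**Comparison with BKB.** In the next statement, constants depend only on $F,\xi,\lambda,\alpha$ and $\delta<1/2$, and $T$ is large enough in terms of these.

**Corollary 1.** *Assume $k(x,x)=1$ for all arms, and run CKB with $\zeta=1/10$ and $\varepsilon=F/T$. The claims about CKB hold with probability $1-\delta$.*

1. *On any instance where BKB has $d_{\rm eff}(T)\le D$ with probability greater than $2\delta$, CKB evaluates $O(D\log T)$ distinct arms and has regret $\widetilde O(\sqrt{DT})$.*
2. *For each such $T$, there is an instance where CKB evaluates $O(1)$ distinct arms and has regret $O(\log^3T)$, while with probability $1-2\delta$ BKB reaches $\Omega(T)$ inducing points and has regret $\Omega(T)$.*

Since $d_{\rm eff}(T)\le2\gamma_T$, the first part includes the minimax rate $\widetilde O(\sqrt{T\gamma_T})$.

**Pruning the dictionary.** If old inducing points may be forgotten, the logarithm disappears from the number of points held at one time. The price is a larger radius. The variant is described in Appendix E.

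**Theorem 4.** *For every $f\in\mathcal B$, with probability at least $1-\delta$, pruned CKB never holds more than $4N+1$ inducing points, where $N=N_f(200F,\varepsilon)$. It stores $O(1+N^2)$ numbers. With $J=\lceil\log_2(4F/\varepsilon)\rceil$, for all $T$ and $r\ge\varepsilon$,*
$$R_T\le rT+O\big(J\,N_f(200F,r)\,(F+\xi^2\iota_J/r)\big).$$

**Corollary 2.** *Let $\phi$ be twice continuously differentiable on $\mathbb R^d$, as it is for Gaussian kernels and for Matérn kernels with $\nu>2$. Let $f\in\mathcal B$ satisfy $f(z)-f(x)\ge c_0\|x-z\|^2$ on $[0,1]^d$, for some $z\in[0,1]^d$ and $c_0>0$. Let $\mathcal A$ be a fine enough grid of size polynomial in $T$, and take $\varepsilon=F/T$ and $\zeta=1/10$. Then each algorithm has regret $\widetilde O(\sqrt T)$ with probability $1-\delta$, while CKB evaluates $O(\log T)$ distinct arms and pruned CKB holds $O(1)$ inducing points.*

**Tightness.** Theorems 1 and 3 differ in the radius and by a logarithm, and Theorem 1 needs a small $\delta$. Each difference has a cause.

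**Theorem 5.**

1. *(Radius.) For every $A$, there are a kernel and a family of rewards in $\mathcal B$ with $N_f(F,0)=1$ such that the following holds. Any learner with $\mathbb P_f(R_T<FT)\ge3/4$ on the family evaluates more than $A/4$ arms, with probability at least $1/2$, on one of its members.*
2. *(Logarithm.) For all integers $n,L\ge1$, there are a kernel, an $\varepsilon$ with $\log(F/\varepsilon)=\Theta(L\log(2nL))$, and a family in $\mathcal B$ with $N_f(2F,0)\le3n$ such that the following holds. Any learner with $\mathbb P_f(R_T<\varepsilon T)\ge3/4$ on the family evaluates more than $nL/8$ arms, with probability at least $1/2$, on one of its members.*
3. *(Confidence.) For every $D$, there is a kernel with $N_0(F,\varepsilon)\ge3D/4$ at $\varepsilon=F/2$. Yet for every $\delta\le1/2$ and all large $T$, some learner satisfies (1) with $\alpha=1$ and evaluates only $O(\log(1/\delta))$ arms on $f=0$, with probability $1-\delta$.*

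### 4.3 Proof sketch

We sketch the bound on the length of the list in Theorem 3. A contender has a gap of at most about $\tau(x)$ plus the bias of the estimate at $x$. The bias can be as large as $\tau(x)$, so a direct argument would only reach the radius $2F$.

However, inserting an arm with a large bias explains a fixed amount of the squared norm of $f$. This can happen only $O(\zeta^{-2})$ times in the whole run. Every other entry has $\Delta(s_i)\le(1+6\zeta)\tau_i$.

Now rescale the features of these entries by $F/\tau_i$. Each has conditional variance greater than one when it is inserted, so their regularized Gram determinant is large. Each also lies within distance $1-\zeta$ of the subspace in Definition 1, so the determinant is small unless there are few entries. This comparison is adapted from the analysis of greedy reduced bases by DeVore et al. (2013).

## 5 Discussion

**The sense of optimality.** For a general kernel, our two bounds use the radii $\sqrt{F^2-\|f\|^2}$ and $(1+10\zeta)F$, and accuracies that differ by a factor of order $\zeta$. The certificate dimension can jump between these parameters. Theorem 5 shows that no learner can attain the radius $F$. It also shows that an overhead of order $\log(F/\varepsilon)/\log(N\log(F/\varepsilon))$ in the number of evaluated arms is necessary. We do not know the exact overhead, and we do not claim that CKB's regret is instance optimal.

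**Learners that forget.** Theorem 1 concerns dictionaries that are accurate for the whole history, as in BKB. Pruned CKB is outside this class. Its natural benchmark is Lemma 1: the values of $f$ on fewer than $N-1$ arms cannot rule out an arm better than $f_\star+\varepsilon$.

**Changing arm sets.** BKB allows the arm set to change at every step, while our definitions need a fixed set. Finding the right analogue of the certificate dimension for that setting is open.

## Appendix A. Properties of the posterior variance

For a list of entries, let $\mathbf M=(\mathbf I+\sum_i\phi(s_i)\phi(s_i)^\top/\lambda_i)^{-1}$. The Woodbury identity gives the standard formulas
$$\phi(x)-\sum_ic_i(x)\phi(s_i)=\mathbf M\phi(x),\qquad v^2(x)=\phi(x)^\top\mathbf M\phi(x)=\|\mathbf M\phi(x)\|^2+\sum_i\lambda_ic_i(x)^2.\tag{2}$$
Adding entries decreases $\mathbf M$, and hence $v$. We call $B(x)=-\langle f,\mathbf M\phi(x)\rangle$ the *bias*.

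**Lemma 2.** *Suppose that $Fv\le\tau$ on $\mathcal A$ whenever Step 2 starts. Then with probability at least $1-\delta$, in every round $j$ and for every arm,*
$$|B(x)|\le\tau(x),\qquad|\hat f_j(x)-f(x)-B(x)|\le\zeta\tau(x).$$

*Proof.* The first claim follows from (2). Condition on the earlier rounds, which fixes the list and the tolerances. Then $\hat f_j(x)-f(x)-B(x)$ is a centered Gaussian with variance at most
$$\sum_ic_i(x)^2\frac{\zeta^4\tau_i^2}{2\iota_j}=\frac{\zeta^2F^2}{2\iota_j}\sum_i\lambda_ic_i(x)^2\le\frac{\zeta^2\tau(x)^2}{2\iota_j}.$$
The total failure probability is at most $\sum_j2Ae^{-\iota_j}\le\delta$. ∎

**Lemma 3.** *Take any $n$ entries. Let $\mathbf G$ be the Gram matrix of the vectors $w_i=F\phi(s_i)/\tau_i$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$.*

1. *In $\mathbf G+\zeta^2\mathbf I$, the Schur complement of entry $i$ with respect to a set $I$ of other entries is $\zeta^2+F^2v_I^2(s_i)/\tau_i^2$, where $v_I$ is computed from $I$ alone.*
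2. *If every $w_i$ is within distance $\rho$ of a subspace of dimension $N$, then $\sum_{l>N}\mu_l\le n\rho^2$.*

*Proof.* The first claim follows from $\mathbf G+\zeta^2\mathbf I=\mathbf D(\mathbf K+\operatorname{diag}(\lambda_i))\mathbf D$, with $\mathbf D=\operatorname{diag}(F/\tau_i)$. The second is the Eckart–Young theorem. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Change of measure

Call $u$ an *alternative* if $\|u\|\le F$, $f+u\in\mathcal B$ and $\max_{\mathcal A}(f+u)>f_\star+\varepsilon$. Define the event
$$E_u=\Big\{\sum_{t\le T}u(x_t)^2\le\Lambda\Big\}.$$
If $u$ vanishes on an $\alpha$-accurate dictionary, then $E_u$ occurs. Indeed $\mathbf Pu=0$, so $u^\top\mathbf A_Tu\le\alpha u^\top\widetilde{\mathbf A}_Tu=\alpha\lambda\|u\|^2$.

Let $g=f+u$. On $E_u$, the regret for $g$ is greater than $\varepsilon T-\sum_tu(x_t)\ge\varepsilon T-\sqrt{\Lambda T}$. Hence $\mathbb P_g(E_u)\le\delta$ by (1).

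Write $u_t=u(x_t)$ and $\eta'_t=y_t-g(x_t)$. The likelihood ratio $Z=d\mathbb P_f/d\mathbb P_g$ satisfies
$$Z^2=\exp\Big(-\frac2{\xi^2}\sum_tu_t\eta'_t-\frac2{\xi^2}\sum_tu_t^2\Big)\cdot\exp\Big(\frac1{\xi^2}\sum_tu_t^2\Big).$$
Under $\mathbb P_g$, the first factor is an exponential martingale with mean one. On $E_u$, the second is at most $e^{\Lambda/\xi^2}$. By Cauchy–Schwarz,
$$\mathbb P_f(E_u)=\mathbb E_g[Z\mathbf 1_{E_u}]\le\sqrt{\mathbb P_g(E_u)\,e^{\Lambda/\xi^2}}\le\delta'.\tag{3}$$

### B.2 General kernels

There are at most $A^N$ sets of at most $N-2$ arms. Lemma 1 gives each of them an alternative that vanishes on it. A union bound and (3) prove the first claim of Theorem 1.

For the second claim, apply Lemma 1 with $\varepsilon=0$. This gives finitely many $u$, each with $\max(f+u)>f_\star$. They are therefore all alternatives for some common $\varepsilon>0$. Markov's inequality gives $\mathbb P_{f+u}(E_u)\to0$, and (3) gives $\mathbb P_f(E_u)\to0$. ∎

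### B.3 Matérn kernels

We use packings of near-optimal sets, as in Shekhar and Javidi (2022). Distances between inputs are in the sup norm. We need two facts, valid for every center $z$ and every $h\in(0,1]$.

**Bumps.** There is $\psi_{z,h}\in\mathcal H$ that equals one at $z$, vanishes at distance $h$ or more from $z$, and has norm at most $C_1h^{-\nu}$ (Cai and Scarlett, 2021, Lemma 4). We take $C_1\ge1$.

**Local subspaces.** There is a subspace $V_{z,h}$ of dimension at most $C_2$ such that $\operatorname{dist}(\phi(x),V_{z,h})\le h^\nu/(1280C_1)$ for all $x$ within $2h$ of $z$.

To see this, represent $\phi(x)$ as $e^{i\langle\omega,x\rangle}$ in $L^2(\mu)$, where the spectral measure $\mu$ has density of order $(1+|\omega|)^{-2\nu-d}$. As in Wang and Zhang (2023), discard the high frequencies $|\omega|>1/h$ and expand the rest. Replacing $e^{i\langle\omega,x-z\rangle}$ by its Taylor polynomial of degree less than $p=\lfloor\nu\rfloor+1$ gives a space of bounded dimension. The squared error is at most
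$$\mu(|\omega|>1/h)+Ch^{2p}\int_{|\omega|\le1/h}|\omega|^{2p}\,d\mu\le C'h^{2\nu}.$$
Splitting the ball into a bounded number of smaller balls gives the stated constant.

**Packing.** For $r\in\{2\varepsilon,4\varepsilon,\dots\}$, let $h_r=(4C_1r/F)^{1/\nu}$. At most $\log_2(2F/\varepsilon)$ of these levels have $h_r\le1$. For each of them, let $Z_r$ be a maximal $2h_r$-separated subset of $\{x\in\mathcal A:\Delta(x)+\varepsilon\le r\}$. Let $V$ be the sum of $V_{0,1}$ and all the $V_{z,h_r}$ with $z\in Z_r$.

Given an arm $x$, take the smallest level $r\ge\Delta(x)+\varepsilon$, so that $r\le2(\Delta(x)+\varepsilon)$. If $h_r\le1$, then $x$ is within $2h_r$ of $Z_r$. Otherwise we use $V_{0,1}$. In both cases
$$\operatorname{dist}(\phi(x),V)\le\frac{h_r^\nu}{1280C_1}\le\frac{\Delta(x)+\varepsilon/80}{2F}.$$
Thus $N_f(2F,\varepsilon/80)\le C_2(1+M\log_2(2F/\varepsilon))$, where $M$ is the largest of the $|Z_r|$. If there are no levels, then $M=0$ and the claim is trivial.

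Take a level with $|Z_r|=M$. The functions $u_z=2r\psi_{z,h_r}$, for $z\in Z_r$, have norm at most $F/2$. They are alternatives, and no two are nonzero at the same arm. If an $\alpha$-accurate dictionary has fewer than $M/2$ points, then more than $M/2$ of the $u_z$ vanish on it, and their events $E_{u_z}$ occur. By (3) and Markov's inequality, this has probability at most $2\delta'$. ∎

## Appendix C. Proof of Theorem 3

An appended arm has $Fv(x)\le\zeta\tau(x)$, so Step 1 appends each arm at most once per round and terminates. We work on the event of Lemma 2, on which $U\ge f$ at all times. Every contender then satisfies
$$\Delta(x)\le\max U-f(x)\le B(x)+(1+3\zeta)\tau(x)\le2.3\,\tau(x).\tag{4}$$
In particular, the final arm has gap at most $\varepsilon$. By Step 4, all tolerances stay above $\varepsilon/(3q)\ge\varepsilon/4$.

### C.1 Bounding the number of rounds

Let $e_j=\max U-f_\star$ after Step 3 of round $j$. This sequence is nonnegative and nonincreasing. By (4), every contender of round $j$ has $\tau(x)\ge e_j/3$, and so $e_1\le3F$. Each tolerance is divided at most $H=\lceil\log(3F/\varepsilon)/\log q\rceil$ times.

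Suppose that the algorithm commits in none of the rounds $j,\dots,j+H$. Let $x$ maximize $U$ in round $j+H$. It is a contender, so its tolerance in that round, and hence in all earlier rounds, is at least
$$\max\{e_{j+H},\varepsilon\}/3\ge(e_{j+H}+\varepsilon)/6.$$
In at least one of these $H+1$ rounds, $x$ was not a contender, that is, $U(x)<\max U-\zeta\tau(x)$. Since $U$ only decreases,
$$e_{j+H}\le e_j-\zeta(e_{j+H}+\varepsilon)/6 .$$
So $e_j+\varepsilon$ shrinks by a factor $1+\zeta/6$ every $H$ rounds, while it stays in $[\varepsilon,4F]$. This gives $J=O(\zeta^{-3}\log^2(3F/\varepsilon))$.

### C.2 Bounding the gaps of the entries

Write $\mathbf M_n$, $v_n$ and $B_n$ for the quantities computed from the first $n$ entries. Nothing is appended in round 1. Suppose that entry $i$ is appended in round $j+1$, and let $n\le i-1$ be the length of the list after round $j$.

At that time $Fv_n\le\tau$ held for all arms. So the tolerance of $s_i$ must then have been reduced, which means that $s_i$ was a contender in round $j$ with tolerance $q\tau_i$. Hence
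$$\tau_i<Fv_{i-1}(s_i)\le Fv_n(s_i)\le q\tau_i,\qquad\Delta(s_i)\le2.3\,q\tau_i\le3\tau_i.\tag{5}$$
Since $0\preceq\mathbf M_n-\mathbf M_{i-1}\preceq\mathbf I$,
$$|B_n(s_i)-B_{i-1}(s_i)|\le F\sqrt{v_n^2(s_i)-v_{i-1}^2(s_i)}\le\zeta\tau_i.$$
Combining this with (4) and $(1+3\zeta)q\le1+4\zeta$, we get
$$\Delta(s_i)\le B_{i-1}(s_i)+(1+5\zeta)\tau_i.$$
The Sherman–Morrison formula and (5) give
$$\langle f,\mathbf M_{i-1}f\rangle-\langle f,\mathbf M_if\rangle=\frac{B_{i-1}(s_i)^2}{v_{i-1}^2(s_i)+\lambda_i}\ge\frac{F^2B_{i-1}(s_i)^2}{2\tau_i^2}.$$
The left sides sum to at most $F^2$. So at most $2/\zeta^2$ entries have $B_{i-1}(s_i)>\zeta\tau_i$. We call the other entries *regular*. They satisfy $\Delta(s_i)\le(1+6\zeta)\tau_i$.

### C.3 Bounding the number of entries

Fix $r\in[\varepsilon,F]$, and let $V$ attain $N=N_f((1+10\zeta)F,\zeta r/4)$. We apply Lemma 3 to the regular entries with $\tau_i\ge r/4$. Let $n$ be their number, and assume $n>N$, since otherwise the bound below is immediate. These entries satisfy
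$$\|w_i\|\le R:=\frac{4F}r,\qquad\operatorname{dist}(w_i,V)\le\frac{1+7\zeta}{1+10\zeta}\le1-\zeta .$$
Omitting entries only increases variances. So by (5), every Cholesky pivot of $\mathbf G+\zeta^2\mathbf I$ exceeds $1+\zeta^2$. With $a_l=(\mu_l+\zeta^2)/(1+\zeta^2)$, this gives $\sum_l\log a_l\ge0$.

For the small eigenvalues, we use $\log a\le a-1$ and $\sum_{l>N}\mu_l\le n(1-\zeta)$:
$$\sum_{l>N}\log a_l\le\frac{N-\zeta n}{1+\zeta^2}\le N-\frac{\zeta n}2.$$
For the large ones, we use $\log a\le\log K+a/K-1$ with $K=4R^2/\zeta$, together with $\sum_la_l\le nR^2$:
$$\sum_{l\le N}\log a_l\le N\log K+\frac{\zeta n}4-N.$$
Adding the two bounds gives $n\le(4N/\zeta)\log K$. Since $K\le(8F/(\zeta r))^2$, at most $m(r)$ entries, regular or not, have $\tau_i\ge r/4$. For $r=\varepsilon$ this counts the whole list.

An entry with $\tau_i<r/4$ is evaluated at least $\xi^2/r^2$ times in a row. So at most $1+Tr^2/\xi^2$ such entries are reached within $T$ steps.

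### C.4 Bounding the regret

By (5), the entries with $\tau_i<r/4$ have gap at most $r$, and so does the final arm. Together they contribute at most $rT$. In each round, each of the other entries contributes at most
$$3\tau_i\Big(1+\frac{2\xi^2\iota_J}{\zeta^4\tau_i^2}\Big)\le3F+\frac{24\xi^2\iota_J}{\zeta^4r}.$$
There are at most $m(r)$ such entries and $J$ rounds. ∎

## Appendix D. Proof of Corollary 1

### D.1 The variances reached by BKB

Let $\boldsymbol\Phi$ have the features of BKB's first $t$ arms as rows, and let $\Gamma_t=\log\det(\mathbf A_t/\lambda)$. By Abbasi-Yadkori et al. (2011, Theorem 1), with probability $1-\delta$,
$$\|\boldsymbol\Phi^\top\boldsymbol\eta\|^2_{\mathbf A_t^{-1}}\le\xi^2(\Gamma_t+2\log(1/\delta))\qquad\text{for all }t.$$
We work on the intersection of this event with BKB's accuracy event, which has probability at least $1-2\delta$.

As in Calandriello et al. (2019), write
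$$\widetilde{\mathbf A}_t(\widetilde\mu_t-f)=\mathbf P\boldsymbol\Phi^\top\boldsymbol\eta+\mathbf P\boldsymbol\Phi^\top\boldsymbol\Phi(\mathbf I-\mathbf P)f-\lambda f.$$
We bound the three terms in the $\widetilde{\mathbf A}_t^{-1}$ norm.

- The first is at most $\|\boldsymbol\Phi^\top\boldsymbol\eta\|_{\mathbf A_t^{-1}}$, because $\boldsymbol\Phi\mathbf P\boldsymbol\Phi^\top\preceq\boldsymbol\Phi\boldsymbol\Phi^\top$.
- The second is at most $\|\boldsymbol\Phi(\mathbf I-\mathbf P)f\|\le\sqrt\Lambda$, by accuracy.
- The third is at most $\sqrt\lambda F$.

Since $\operatorname{Tr}\mathbf C_t=t$, we have $d_{\rm eff}(t)\ge1/(1+\lambda)$ and $\Gamma_t\le d_{\rm eff}(t)(1+\log(1+t/\lambda))$. The sum of the three bounds is therefore at most $(1+o(1))\xi\sqrt{d_{\rm eff}(t)\log t}$, uniformly over instances. For large $t$ this gives $|\widetilde\mu_t-f|\le\frac23\widetilde\beta_t\widetilde\sigma_t$ on all arms.

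We exploit this slack as Wang and Zhang (2023) do. Comparing the score of any arm $x$ with that of $x_{t+1}$ gives
$$\tfrac13\widetilde\beta_t\widetilde\sigma_t(x)\le\Delta(x)+\tfrac53\widetilde\beta_t\widetilde\sigma_t(x_{t+1}).$$
Also $\sum_{t<T}\log(1+\sigma_t^2(x_{t+1}))=\Gamma_T$ and $\sigma_t^2\le1/\lambda$. So some $t\in[T/2,T)$ has $\widetilde\sigma_t^2(x_{t+1})\le C\Gamma_T/T$. At this step,
$$\widetilde\sigma_t(x)\le C\frac{\Delta(x)}{\sqrt{\log T}}+C\sqrt{\frac{\Gamma_T}T}\qquad\text{for all }x\in\mathcal A.\tag{6}$$

### D.2 The two claims

**Part 1.** Some run of BKB satisfies both (6) and $d_{\rm eff}(T)\le D$. In this run, let $V$ be spanned by the eigenvectors of $\mathbf C_t$ with eigenvalue at least $\lambda$. Then $\dim V\le2d_{\rm eff}(t)\le2D$, and
$$\operatorname{dist}^2(\phi(x),V)\le2\lambda\sigma_t^2(x)\le2\lambda\alpha\widetilde\sigma_t^2(x).$$
For large $T$, (6) gives $N_f(2F,r/40)\le2D$ with $r=C'\sqrt{D\log T/T}\ge\varepsilon$. This is a deterministic statement about the instance. If $r\le F$, apply Theorem 3 with this $r$. Otherwise $D\log T=\Omega(T)$ and both claims are trivial.

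**Part 2.** We use a hub-and-cloud geometry, similar in shape to that of Xu (2026). With orthonormal $e_0,\dots,e_{A-1}$, let
$$\phi(z_0)=e_0,\qquad\phi(z_i)=\frac{8e_i-15e_0}{17}\quad(1\le i<A),\qquad f=\frac F2e_0.$$
Each $z_i$ with $i\ge1$ has gap $16F/17$ and is at distance $8/17$ from the line through $e_0$. So $N_f(2F,0)=1$.

By (5), every suboptimal entry of CKB has $\tau_i\ge F/4$. There are thus at most $m(F)=O(1)$ of them. By Section C.4, their regret is $O(J\iota_J)$, which is $O(\log^3T)$ when $A\le T$.

Now take $A=\lfloor cT\rfloor$. Since $\Gamma_T\le A\log(1+T/(\lambda A))$, for small $c$ and large $T$ inequality (6) gives $\sqrt\lambda\,\widetilde\sigma_t(z_i)<8/17$ for all $i$. If some $z_i$ with $i\ge1$ were missing from BKB's dictionary, then $\mathbf Pe_i=0$ and $\sqrt\lambda\,\widetilde\sigma_t(z_i)\ge8/17$. So all $A-1$ suboptimal arms are in the dictionary, and all have been evaluated. ∎

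## Appendix E. Proofs of Theorem 4 and Corollary 2

### E.1 The pruned algorithm

The variant combines gap-weighted tolerances, as in Wagenmaker et al. (2021), with a local search in the spirit of the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001).

Fix $\zeta=1/10$ and $\hat f_0=0$, and write $\hat\Delta_j=\max\hat f_j-\hat f_j$. In round $j\ge1$, set
$$r_j=2^{2-j}F,\qquad\tau(x)=(\hat\Delta_{j-1}(x)+r_j)/14.$$
If $r_j\le\varepsilon$, commit to a maximizer of $\hat f_{j-1}$. Otherwise start from an empty list and apply the first available move until neither is available:

- Delete an entry with $F^2v_{-i}^2(s_i)<\tau_i^2/2$, where $v_{-i}$ omits entry $i$.
- Append $(x,\tau(x))$ for an arm with $Fv(x)>\tau(x)$.

Then run Step 2 of Algorithm 1 to obtain $\hat f_j$. Only the current and previous lists are kept, and $\tau(x)$ is computed on demand.

Let $n$ be the length of the list. By Lemma 3, every move multiplies $2^{n/2}\det(\mathbf G+\zeta^2\mathbf I)$ by more than $4/3$. No arm appears twice in a list, so there are finitely many lists and the search ends.

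### E.2 Analysis

On the event of Lemma 2, we show by induction that
$$|\hat\Delta_{j-1}-\Delta|\le(\Delta+r_j)/2.\tag{7}$$
This holds for $j=1$ because $\Delta\le2F=r_1$. Given (7), we have
$$(\Delta+r_j)/28\le\tau\le3(\Delta+r_j)/28.$$
Hence $|\hat f_j-f|\le1.1\,\tau\le(\Delta+r_j)/8$. It follows that $|\max\hat f_j-f_\star|\le r_j/8$, and so
$$|\hat\Delta_j-\Delta|\le(\Delta+2r_j)/8\le(\Delta+r_{j+1})/2.$$
This proves (7). In particular, the final arm has gap at most $\varepsilon$.

Fix $r\ge\varepsilon$, and let $V$ attain $N_r=N_f(200F,r)$. Consider a moment when no deletion is available, and take the $n$ entries with $\Delta(s_i)+r_j\ge r$. They satisfy $\Delta(s_i)+r\le56\tau_i$, so $\operatorname{dist}(w_i,V)\le0.28$.

By Lemma 3, the diagonal entries of $(\mathbf G+\zeta^2\mathbf I)^{-1}$ are at most $2$. If $n>N_r$, Cauchy–Schwarz gives
$$(n-N_r)^2\le\sum_{l>N_r}\frac1{\mu_l+\zeta^2}\,\sum_{l>N_r}(\mu_l+\zeta^2)\le2n\cdot n(0.28^2+0.01)\le\frac{n^2}4.$$
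Thus $n\le2N_r$.

For $r=\varepsilon$ this counts all entries. So the current list never exceeds $2N+1$ entries, and the previous one has at most $2N$.

For general $r$, the entries not counted have gap less than $r$. A counted entry has $\tau_i\ge r/28$ and $\Delta(s_i)\le28\tau_i$, so it costs $O(F+\xi^2\iota_J/r)$ regret in its round. Summing over at most $J$ rounds proves Theorem 4. ∎

### E.3 Quadratic peaks

Fix $b$. By Taylor's theorem there is $h>0$ such that, for $\|x-z\|\le h$, the feature $\phi(x)$ is within $c_0\|x-z\|^2/b$ of the span of the derivatives of $\phi$ at $z$ of order at most two. The compact set $\phi([0,1]^d)$ also has a finite $(c_0h^2/b)$-net.

The span $V$ of these derivatives and this net satisfies $b\operatorname{dist}(\phi(x),V)\le f(z)-f(x)$ on the whole cube. Hence $N_f(b,\varepsilon')\le\dim V$ whenever $\varepsilon'\ge f(z)-f_\star$, and $\dim V$ does not depend on the grid. A grid of polynomial size ensures $f(z)-f_\star\le\varepsilon/40$. Corollary 2 now follows from Theorems 3 and 4, with $r=F/\sqrt T$ in the regret bounds. ∎

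## Appendix F. Proof of Theorem 5

### F.1 The radius

Take orthonormal features, and let $f=F\phi(z)$ for a uniformly random arm $z$. The line through $\phi(z)$ shows that $N_f(F,0)=1$.

With the same noise and internal randomness, the runs on $f$ and on $0$ agree until $z$ is evaluated. So $z$ is among the first $A/4$ distinct arms with probability at most $1/4$. On the other hand, $R_T<FT$ requires evaluating $z$. Hence more than $A/4$ arms are evaluated with probability at least $1/2$ on average over $z$, and so for some $z$.

### F.2 The logarithm

The argument does not depend on the noise level, so by scaling we may take $F=3\sqrt{nL}$. Let $\theta=1/(18F)$ and $\varepsilon=\theta^{2L+1}$.

**The kernel.** The arms are the pairs $(i,c)\in[n]\times\{\pm1\}^L$, and different $i$ use orthogonal blocks of coordinates. Let $p_l(c)=\sum_{j=l}^L\theta^jc_j$, so that $|p_l(c)|\le\frac{10}9\theta^l$. Within its block, $\phi(i,c)$ has the following coordinates, and is zero elsewhere:

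- one coordinate shared by all $c$, with value $p_1(c)^2$;
- for each level $l\le L$, two coordinates labeled by the prefix $(c_1,\dots,c_{l-1})$, with values $\theta^lp_l(c)$ and $\theta^{2l}$;
- one private coordinate labeled by $c$, with value $\varepsilon$.

The level-$l$ part has norm at most $\frac32\theta^{2l}$, so $\|\phi(i,c)\|\le1$.

**The rewards.** Choose a target $a^i\in\{\pm1\}^L$ in each block, and a special block $i_0$. In a block with target $a$, let $f_0$ have weight $-1$ on the shared coordinate and weights $(2a_l,-1)$ on the pair labeled $(a_1,\dots,a_{l-1})$. Let $f$ be $f_0$ plus a unit weight on the private coordinate of $(i_0,a^{i_0})$. Then $\|f\|^2=n(1+5L)+1\le F^2$.

Let $l$ be the first index where $c$ differs from $a$, with $l=L$ if $c=a$. We have $2a_j\theta^jp_j-\theta^{2j}=p_j^2-(p_j-\theta^ja_j)^2$, and $p_j-\theta^ja_j=p_{j+1}$ for $j<l$. The sum over levels therefore telescopes to
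$$f_0(i,c)=-(p_l(c)-\theta^la_l)^2.$$
This is $0$ if $c=a$, and at most $-\theta^{2l}$ otherwise. So $(i_0,a^{i_0})$ is the best arm of $f$, and all other arms have gap at least $\varepsilon$.

**The certificate.** In each block take three vectors: $\phi(i,a)$, the shared coordinate vector, and the vector $g$ that has $\theta^j$ in the first coordinate of the pair labeled $(a_1,\dots,a_{j-1})$ for every $j$. Let $V$ be the span of all $3n$ vectors.

Suppose that $c$ first differs from $a$ at $l$, and let $u=p_1(c)-p_1(a)$. Then $|u|\le3\theta^l$, and $p_j(c)-p_j(a)=u$ for all $j\le l$. So $\phi(i,c)-\phi(i,a)-ug$ vanishes on the levels $j\le l$. It has norm at most $6\theta^{l+j}$ on each level $j>l$, and at most $2\varepsilon$ on the private coordinates. Hence
$$\operatorname{dist}(\phi(i,c),V)\le9\theta^{2l+1}=\frac{\theta^{2l}}{2F}\le\frac{\Delta(i,c)}{2F},$$
and $N_f(2F,0)\le3n$.

**The lower bound.** Draw the targets and $i_0$ independently and uniformly. The run on $f_0$ is independent of $i_0$, and it agrees with the run on $f$ until the best arm is evaluated.

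In the run on $f_0$, after each evaluation of $(i,c)$, reveal the bits of $a^i$ up to and including the first disagreement with $c$. These bits determine $f_0(i,c)$, and the unrevealed bits remain uniform. So each new arm reveals at most two new bits in expectation.

Once a target has been evaluated, all its $L$ bits have been revealed. The first $m$ distinct arms thus contain at most $2m/L$ targets in expectation. They contain the best arm with probability at most $2m/(nL)$, which is at most $1/4$ for $m\le nL/8$. Since $R_T<\varepsilon T$ requires evaluating the best arm, we conclude as in Section F.1.

### F.3 The confidence

Take the linear kernel on $\{\pm D^{-1/2}\}^D$. The mean squared distance of the arms to a subspace $V$ is $1-\dim V/D$. So $N_0(F,F/2)\ge3D/4$.

The learner draws $O(\log(1/\delta))$ uniform arms. It estimates all their values to within $\rho=\varepsilon/(8\sqrt D)$, with probability $1-\delta/3$. If every estimate is at most $\rho$ in absolute value, it commits to one of these arms. Otherwise it estimates every arm and commits to one with gap at most $\varepsilon/2$, again with probability $1-\delta/3$.

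On $f=0$ the learner takes the first branch with probability at least $1-\delta$. It remains to check (1) for every $g\in\mathcal B$. If $\|g\|\le\varepsilon/2$, all gaps are at most $\varepsilon$ and there is nothing to prove.

Otherwise, the Paley–Zygmund inequality shows that a uniform arm has $|g(x)|\ge\|g\|/(2\sqrt D)>2\rho$ with probability at least $3/16$. So with probability $1-\delta/3$ one of the drawn arms has this property, and accurate estimates send the learner to the second branch. Its exploration time does not depend on $T$, so (1) holds for all large $T$. ∎
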